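# Information inequalities at a single configuration: a logarithmic gap for products of marginals and for prefix complexity

Claude

*Autonomous unpublished manuscript*

A structural imset can be tested either on entropies or, through its product formula, at each configuration. We show that information inequalities, taken together, do not pass to single configurations in this way, even with a bounded error. For a large but fixed number of variables we construct a one-parameter family of valid inequalities with bounded coefficients. We also construct probability measures which violate some member of the family at every configuration of their support, by an amount proportional to the logarithm of the entropy. This order is the largest possible. Certain members of the family, with real coefficients, fail for prefix Kolmogorov complexity by $\Omega(\log L)$ on strings of length at most $L$. Hence the logarithmic error in the theorem of Hammer, Romashchenko, Shen and Vereshchagin cannot be reduced in general, even for prefix complexity.

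AMS classification: 94A17, 68Q30, 62B10.

## INTRODUCTION

Studený [13] showed that the conditional independence structure given by a structural imset can be recognized in two equivalent ways. One may check a linear equation for the entropies of the marginals, or a product formula for the marginal probabilities at every configuration. (The regularity assumption of [13] was later removed, see [14].) Entropies are averages of logarithms of probabilities. So for these constraints an averaged statement can be made pointwise without loss.

Entropies are now known to obey many further constraints. Zhang and Yeung [16] found an inequality which does not follow from Shannon's basic ones. Matúš [10] proved that no finite list of linear inequalities suffices, and Chen [6] showed that linear images of the entropy cone can have very general shapes. Do all these constraints hold pointwise too? Some error must be allowed, since pointwise mutual information can be negative. The question is whether the error is bounded at a typical configuration.

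The same question arises in algorithmic information theory. Hammer, Romashchenko, Shen and Vereshchagin [8] proved that every linear inequality valid for entropy holds for Kolmogorov complexity with a logarithmic error. For prefix complexity, Shannon's basic inequalities hold with a constant error [12], and it is natural to ask whether all valid inequalities do. See [11,12] for the background. Kaced and Romashchenko [9] found *conditional* inequalities which do not transfer to complexity, but no unbounded error seems to have been known for unconditional ones.

This paper answers both questions in the negative, for a sufficiently large fixed number of variables. The worst-case error has exactly logarithmic order. A single linear inequality which fails for prefix complexity is obtained with real coefficients. With integer coefficients we obtain a failing quadratic inequality.

The proof rests on a new family of information inequalities. They say that a certain noisy signal carries little information about a parameter whenever three conditional entropies lie close to a parabola. Section 3 adapts a technique of Chen [6] and Section 4 contains the argument about the noisy signal. Both are proved in full.

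## NOTATION AND CONVENTIONS

A *basic set* $N$ is a finite set of variables and $\exp N$ is the class of its subsets. Juxtaposition of sets denotes union. All probability measures over $N$ have finite domains. The marginal of $P$ for $S\subset N$ is $P^S$, with $P^\emptyset=1$. Logarithms are binary.

As in [14], an *imset* is an integer-valued function on $\exp N$. For real functions $g,u$ on $\exp N$ put
$$\langle g,u\rangle=\sum_S g(S)u(S),\qquad \|u\|=\sum_S|u(S)|.$$
The distance $\operatorname{dist}$ is taken in the maximum norm.

We write $H(A|D)$ for conditional entropy and $I(A;B|D)$ for conditional mutual information. The sets need not be disjoint, so $H(A|D)=I(A;A|D)$. Both are linear forms in the entropic function $H$. The value of such a form $\Phi$ at another function $g$ is denoted by $\Phi[g]$. From Section 2 on, the constants in $O(\cdot)$ are absolute.

## 1. THE INFORMATION FUNCTION OF A CONFIGURATION

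This section introduces the two pointwise counterparts of the entropic function. It also records the upper bounds with which the main result is to be compared.

**Def. 1** (information function, valid function)
Let $P$ be a probability measure over $N$ and let $P(x)>0$. The *information function* of $x$ is
$$\iota_x(S)=-\log P^S(x_S),\qquad S\subset N.$$
Its mean is the entropic function $H$ of $P$. The closure of the set of all entropic functions is denoted by $\Gamma_N$. A real function $u$ on $\exp N$ is *valid* iff $\langle H,u\rangle\le0$ for every entropic function $H$.

With this sign, structural imsets are valid. The number $2^{-\langle\iota_x,u\rangle}=\prod_S P^S(x_S)^{u(S)}$ is the ratio of the two sides of the product formula given by $u$. For valid $u$ and arbitrary $g$,
$$\langle g,u\rangle\le\|u\|\cdot\operatorname{dist}(g,\Gamma_N).\tag{1.1}$$

**Example 1**
If $I(A;B|D)=0$ in $P$, then $P^{ABD}P^D=P^{AD}P^{BD}$. Hence $I(A;B|D)[\iota_x]=0$ at every $x$ of the support.

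**Lemma 1**
Let $P$ be a probability measure over $N$.

(a) If $u$ is valid and $\|u\|\le1$, then $\sum_xP(x)\,2^{\langle\iota_x,u\rangle}\le1$.

(b) The mean of $\operatorname{dist}(\iota_x,\Gamma_N)$ is at most $1+2^{\operatorname{card}N}\log\big(e(H(N)+1)\big)$.

Proof: Let $Q$ be a probability measure on the support of $P$. Let $H_Q$ be its entropic function and $D_S$ the relative entropy of $Q^S$ with respect to $P^S$. Then
$$\sum_xQ(x)\iota_x(S)=H_Q(S)+D_S,\qquad 0\le D_S\le D_N.\tag{1.2}$$

(a) Take $Q$ proportional to $P(x)2^{\langle\iota_x,u\rangle}$. By (1.2), the logarithm of the sum equals $\langle H_Q,u\rangle+\sum_Su(S)D_S-D_N\le0$.

(b) Let $T(x)$ be the vector of integer parts of $\iota_x$, and let $Q$ be $P$ conditioned on $T=T(x)$. By (1.2), $\operatorname{dist}(\iota_x,H_Q)\le1-\log P(T=T(x))$. The mean of the right-hand side is $1+H(T)$. Each entry of $T$ is a nonnegative integer with mean at most $H(N)$, so its entropy is at most $\log(e(H(N)+1))$. ■

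Remark. Part (a) uses the usual duality between entropy inequalities and Hölder-type inequalities [4]; a related bound for Shannon-type inequalities is in [1]. Part (b) is the familiar partition into nearly uniform parts, cf. [2]. By (a), each single inequality holds pointwise with an error whose tail decays exponentially. So a gap can only come from infinitely many inequalities, with different configurations violating different ones.

**Def. 2** (complexity function)
Let $x=(x_i)_{i\in N}$ be a tuple of binary strings. Its *complexity function* is given by $K_x(S)=K(x_S)$ for $S\neq\emptyset$ and $K_x(\emptyset)=0$. Here $K$ is prefix Kolmogorov complexity.

**Assertion 1**

a) $\sum_y2^{-K(y)}\le1$.

b) Let $Q_p$ be rational probability measures on finite sets of tuples of strings, computable from the integer $p\ge2$. Then $K(y)\le-\log Q_p(y)+O(\log p)$.

c) If $u$ is valid, then $\langle K_x,u\rangle\le O(\log L)$ for tuples of strings of length at most $L$.

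Proof: See [12] for a) and b), and [8] for c). ■

## 2. THE MODEL MEASURES

This section constructs the basic set $N$ and a measure $P_p$ over $N$ for every odd prime $p$. Three linear forms are then evaluated at the configurations of $P_p$.

For real $z,\theta$ define a column vector and a row vector, indexed by $0,1,2$:
$$\beta(z)=\big((1-z)^2,\ 2z(1-z),\ z^2\big)^{\top},\qquad \ell(\theta)=\big(\theta^2,\ \theta(\theta-1),\ (\theta-1)^2\big).$$
Put
$$M_0=\begin{pmatrix}25&20&16\\0&5&8\\0&0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&0&0\\8&5&0\\16&20&25\end{pmatrix}.$$
Direct computation gives, for $b\in\{0,1\}$,
$$\ell(\theta)\beta(z)=(\theta-z)^2,\qquad M_b\,\beta(z)=25\,\beta\!\left(\tfrac{4b+z}5\right),\qquad \ell(\theta)M_b=\ell(5\theta-4b).\tag{2.1}$$
For a zero-one sequence $j=(j_1,j_2,\dots)$ put
$$\vartheta_t(j)=4\sum_{s\ge1}j_{t+s}5^{-s},\qquad\text{so that}\qquad \vartheta_t(j)=\frac{4j_{t+1}+\vartheta_{t+1}(j)}5 .$$

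Fix an odd prime $p$, and put $n=(5^p-1)^2$ and $m=(p-1)/2$. A word $J\in\{0,1\}^p$ is always extended periodically. The entries of $n\beta(\vartheta_t(J))$ are then nonnegative integers with sum $n$.

**Def. 3** (spaces, shifts)
A *space* is a coordinate space over $\mathbb F_p$ in which every coordinate has a *level* and a *mark*, both residues modulo $p$. The operator $\Lambda$ multiplies each coordinate by its level. The projection $\pi$, which depends on $J$, keeps the coordinates whose mark $s$ has $J_s=1$ and sets the others to zero. A *shift* is an isomorphism given by a bijection of coordinates which raises every level by one.

The following spaces are used.

- $C$ has $n$ coordinates on each level $t$, all with mark $t$. They are divided into three classes of sizes $n\beta_i(\vartheta_t(J))$, $i=0,1,2$.
- $C^{bi}\subset C$ is spanned by the coordinates of class $i$ on the levels $t$ with $J_t=b$.
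- $G$ has $25^{p-1+t-s}$ coordinates with level $t$ and mark $s$ whenever $0\le t<s\le m$, and no others. Its part of level $0$ is $G_0$.
- $F$ is a space for which there is a shift preserving marks
$$G^{\oplus25}\oplus F\longrightarrow C\oplus G.\tag{2.2}$$

To see that $F$ exists, count the coordinates of $G^{\oplus 25}$ with level $t$ and mark $s$. For $s>t+1$ the space $G$ has equally many with level $t+1$ and mark $s$. For $s=t+1$ there are $25^{p-1}\le n$ of them, so they fit into $C$. The spaces $C,G,F$ and the shift (2.2) do not depend on $J$.

The second identity in (2.1) gives, for $i=0,1,2$, a shift depending on $J$:
$$(C^{0i}\oplus C^{1i})^{\oplus25}\longrightarrow\bigoplus_{b,k}(C^{bk})^{\oplus M_b(i,k)}.\tag{2.3}$$
Wherever a choice is left, take the lexicographically first one.

**Def. 4** (columns, links, model measure)
Choose the following independently and uniformly:

- the word $J\in\{0,1\}^p$;
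- for each of $C,G,F$, 112 triples $(X,Y,Y')$ of vectors of that space, called *primitive columns*;
- vectors $V,R,W,T_0\in G_0$.

With coordinatewise multiplication, put
$$V'=V+\pi R,\qquad T_1=T_0+(V'+1)W,\qquad T_2=T_1-VW,$$
$$Z=T_2-T_0=(1+\pi R)W.$$

A *column* is a primitive column or the projection of a primitive column of $C$ to some $C^{bi}$. Its *type* is its space.

A *link* consists of two lists $\xi,\eta$ of columns, all coming from different primitive columns, and an isomorphism $f$ between the direct sums of their types. Its *mask* is the triple $\eta-f\xi$. We fix one link for (2.2) and one for each shift (2.3); 112 primitive columns suffice for this. We also fix the identity link from the first column of each type to every other column of that type.

The basic set $N$ consists of the following variables.

(i) $J,R,V,V',W,T_0,T_1,T_2,Z,\ \pi V,\pi V',\pi W,\pi T_1,\pi T_2,\ T_2-W$, and $U-X^\circ$ for $U\in\{V,V',W,T_1\}$. Here $X^\circ$ is the level $0$ part of the vector $X$ of the first column of type $G$.

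(ii) For every column: $X,\ Y,\ Y',\ \pi X,\ \Lambda X$ and
$$Y'-Y-X,\quad Y-Y'-X,\quad Y-\Lambda X,\quad Y'-\Lambda X,\quad Y+X-\Lambda X,\quad Y'+X-\Lambda X.$$

(iii) The three components of the mask of every fixed link.

This list does not depend on $p$. The joint distribution of its members is the *model* $P_p$. It is uniform on its support and computable from $p$.

**Def. 5** (rules, the forms $\Delta$ and $\sigma_\theta$)
A *rule* is a triplet $(A,B,D)$ of subsets of $N$ with $I(A;B|D)=0$ in every model. It is *functional* iff $A=B$. Put
$$\Delta=\sum_{\text{rules}}I(A;B|D).$$
Let $X^{bi}$ be the vector $X$ of the first column of type $C^{bi}$. Put
$$\sigma_\theta=\sum_{b,i}\ell_i(\theta)\,H(X^{bi}\,|\,\Lambda X^{bi},J).$$

**Lemma 2**
Let $x$ have the distribution $P_p$. Then:

(a) $\Delta[\iota_x]=0$;

(b) $\sigma_\theta[\iota_x]=n\,(\theta-\vartheta_0(J))^2\log p$;

(c) for $\lambda\ge0$, we have $I(J;Z)[\iota_x]\ge m-\lambda$ with probability at least $1-2^{-\lambda}-10p^35^{-p}$.

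Proof: (a) This is the product formula of Example 1.

(b) Given $J$ and $\Lambda X^{bi}$, the level $0$ part of $X^{bi}$ is uniform and the rest is known. The level $0$ parts of $C^{0i}$ and $C^{1i}$ have total dimension $n\beta_i(\vartheta_0(J))$. Now use (2.1).

(c) Let $1\le s\le m$. The vector $Z$ has at least $5^{p-1}$ coordinates with mark $s$, and they are independent given $J$. Each is zero with probability $1/p$ if $J_s=0$, and with probability $(2p-1)/p^2$ if $J_s=1$. These numbers differ by at least $1/(2p)$. By Chebyshev's inequality, comparing the frequency of zeros with their midpoint gives $J_s$ with error probability at most $4p^25^{1-p}$.

So some function $\varphi(Z)$ equals $(J_1,\dots,J_m)$ except with probability at most $10p^35^{-p}$. Consider the pairs $(j,z)$ with $\varphi(z)=(j_1,\dots,j_m)$ and $P_p(j,z)<2^{m-\lambda}P_p(j)P_p(z)$. Their total probability is at most $2^{m-\lambda}\cdot2^{-m}$. ■

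## 3. COMPARISON OF TWO PROJECTIONS

We now turn to general measures over $N$. This section shows that if $\sigma_\theta$ and $\Delta$ are small, then two nearly independent copies of $J$ give nearly the same projection $\pi$. The alternating chain, the masks and the discounting of errors are adapted from Chen [6]. The recursion for the parabola is in the spirit of [3].

Call a measure $P$ over $N$ *exact* iff it satisfies all functional rules. Throughout this section $P$ is exact and $\theta\in[0,1]$. Under $P$ the names of the variables are only labels, and no algebraic structure is assumed. We use only the rules: the functional ones hold exactly and each of the others holds with error at most $\Delta$. To verify that a statement is a rule, one checks it in the models.

Let $\mathbf X,\mathbf Y,\mathbf Y'$ be the lists of the first, second and third components of all primitive columns. Write $a\approx_tb$ for $|a-b|=O((t+1)\Delta)$.

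**Def. 6** (coupled pair)
Consider two random vectors, each with distribution $P$, distinguished by upper indices $1,2$. They form a *coupled pair* iff they have the same $\mathbf X,\mathbf Y,\mathbf Y'$ and the mutual information between the variable $J$ of either vector and the whole other vector is at most $\Delta$. We put $\mathbf J=(J^1,J^2)$ and write $\pi^1X,\pi^2X$ for the two versions of $\pi X$.

In a conditional entropy involving only one of the two vectors, replacing the condition $J$ by $\mathbf J$ changes the value by at most $\Delta$. We shall also use the following elementary fact. If $A_1,A_2$ are functions of $(\mathbf J,A)$, then
$$0\le H(A_1|A_2,\mathbf J)-H(A_1|A_2,B,\mathbf J)\le I(A;B|\mathbf J).\tag{3.1}$$

**Def. 7** (chain, evidence)
Given a coupled pair, put $\mathbf Y_0=\mathbf Y$ and $\mathbf Y_1=\mathbf Y'$. Continue this to a sequence $\mathbf Y_0,\mathbf Y_1,\mathbf Y_2,\dots$ which is a Markov chain given $(\mathbf J,\mathbf X)$. The transitions are chosen so that $(\mathbf J,\mathbf X,\mathbf Y_a,\mathbf Y_b)$ is distributed as $(\mathbf J,\mathbf X,\mathbf Y,\mathbf Y')$ whenever $a$ is even and $|a-b|=1$.

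Every variable in (ii) and (iii) of Def. 4 is a function of $(J,\mathbf X,\mathbf Y,\mathbf Y')$. So it can be evaluated on each step of the chain, and we do this with $J=J^1$ unless stated otherwise. A variable not involving $\mathbf Y'$ has the same value on both steps adjacent to an even index. The same holds for $\mathbf Y$ and odd indices.

A column thus yields variables $X,Y_0,Y_1,\dots$ and two lists of *evidence*:
$$E_t=\big(Y_0,\ [Y_s-Y_{s-1}-X]_{1\le s\le t},\ [Y_t-\Lambda X]\big),$$
$$E_t^+=\big(Y_0,\ [Y_s-Y_{s-1}-X]_{1\le s\le t},\ [Y_t+X-\Lambda X]\big).$$
A bracket denotes the variable of (ii) with the corresponding name. For a column $\xi$ put
$$d_t(\xi)=H(X\,|\,E_t,\mathbf J).$$
For a primitive column $\xi$ put also
$$r_t(\xi)=H(\pi^1X\,|\,\pi^2X,E_t,\mathbf J).$$
These numbers lie between $0$ and $H(N)$.

**Example 2**
In a model, $E_t$ reveals $(t-\Lambda)X$ and nothing else about $X$. Thus $d_t(\xi)/\log p$ is the mean number of coordinates of level $t$. Likewise $r_t(\xi)/\log p$ is the mean number of those kept by $\pi^1$ and not by $\pi^2$.

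**Lemma 3**
Let $\xi_1,\dots,\xi_k$ be distinct columns or masks which are mutually independent given $J$ in every model. Let $\Xi_i$ be the list $(X,Y_0,\dots,Y_t)$ obtained by evaluating $\xi_i$ on the chain. Then
$$\sum_iH(\Xi_i|\mathbf J)\approx_tH(\Xi_1,\dots,\Xi_k|\mathbf J).$$
This remains true if each $\Xi_i$ is replaced by a function of $(\mathbf J,\Xi_i)$.

Proof: The left-hand side is at least the right-hand side. It is also at most the sum of the entropies, given $\mathbf J$, of all single entries of all the lists.

Expand the right-hand side by the chain rule. Take the first components first, and then the indices $0,\dots,t$. By the Markov property, the entries with index $s\ge1$ contribute at least their joint entropy given $(\mathbf J,\mathbf X,\mathbf Y_{s-1})$. In the models these entries are, given $J$, independent of each other and of $(\mathbf X,\mathbf Y_{s-1})$. So their contribution is at least the sum of their entropies given $\mathbf J$, less $O(\Delta)$. The first components and the entries with index $0$ are treated in the same way.

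Finally, the difference of the two sides is a conditional multiinformation. It cannot grow when the lists are replaced by such functions. ■

**Lemma 4**
Consider a fixed link from $\xi_1,\dots,\xi_k$ to $\eta_1,\dots,\eta_l$. Put $e=0$ for an identity link and $e=1$ for a shift. Then
$$\sum_id_t(\xi_i)\approx_t\sum_id_{t+e}(\eta_i).$$
If the link joins primitive columns, the same holds with $r$ in place of $d$.

Proof: Let $A$ stand for $X$. For a link between primitive columns, let it alternatively stand for $\pi^2X$ or for $(\pi^1X,\pi^2X)$. It suffices to prove the relation for $H(A|E_t,\mathbf J)$, because $r_t$ is a difference of two such quantities. Let $\mu$ be the list obtained by evaluating the mask on the chain up to index $t$.

I. In the models, $\xi_1,\dots,\xi_k$ and the mask are mutually independent given $J$. Apply Lemma 3 once to the lists $(A^{\xi_i},E_t^{\xi_i})$ with $\mu$, and once to the lists $E_t^{\xi_i}$ with $\mu$. Subtraction gives
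$$\sum_iH(A^{\xi_i}|E_t^{\xi_i},\mathbf J)\approx_tH(A^\xi|E_t^\xi,\mu,\mathbf J).$$
The same holds for $\eta$, with either $E_t$ or $E_t^+$.

II. In the models $\Lambda f=f(\Lambda+e)$. Hence
$$(Y+eX-\Lambda X)^\eta-f\big((Y-\Lambda X)^\xi\big)$$
is a function of $J$ and the mask. The other entries of the evidence correspond under $f$ in the same way. These are functional rules on single steps of the chain. Therefore, given $(\mu,\mathbf J)$, the list $E_t^\xi$ is equivalent to $E_t^\eta$ if $e=0$, and to $E_t^{+,\eta}$ if $e=1$. Here equivalent means that each determines the other.

Likewise $A^\xi$ is equivalent to $A^\eta$. For the two alternative meanings of $A$, this uses that a link between primitive columns preserves marks and does not depend on $J$. Together with I, this settles the case $e=0$.

III. For any column, $E_{t+1}$ is equivalent to the pair $(E_t^+,[Y_{t+1}-Y_t-X])$. In the models the bracket is independent of $(\mathbf X,\mathbf Y_t)$ given $J$. By the Markov property, its mutual information with $(\mathbf X,\mathbf Y_0,\dots,\mathbf Y_t)$ given $\mathbf J$ is $O(\Delta)$. So (3.1) gives
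$$H(A|E_t^+,\mathbf J)=H(A|E_{t+1},\mathbf J)+O(\Delta).$$
This settles the case $e=1$. ■

**Lemma 5**
Suppose that a variable $U\in\{V,V',W,T_1\}$ has the same value in both vectors of a coupled pair. Then
$$H(\pi^1U\,|\,\pi^2U,\mathbf J)\le2\sigma_\theta+O(\Delta).$$

Proof:
I. *A sequence of digits.* Let $\bar\tau$ be the point of $[0,1]$ nearest to $\tau$. Inspection of the three entries shows that
$$\ell(\tau)\ge\ell(\bar\tau)\quad\text{entrywise}.\tag{3.2}$$
Put $\tau_0=\theta$. Let $j_{t+1}=0$ if $\tau_t\le\frac12$, and $j_{t+1}=1$ otherwise. Let $\tau_{t+1}=\overline{5\tau_t-4j_{t+1}}$.

For $b\ne j_{t+1}$, the number $5\tau_t-4b$ has distance at least $\frac32$ from $[0,1]$. So all entries of $\ell(5\tau_t-4b)$ are at least $\frac94$, while those of $\ell(\tau_{t+1})$ are at most $1$. By (2.1) and (3.2),
$$\ell(\tau_t)M_b\ \ge\ \begin{cases}\ell(\tau_{t+1})&\text{if }b=j_{t+1},\\ \ell(\tau_{t+1})+(1,1,1)&\text{if }b\ne j_{t+1}.\end{cases}\tag{3.3}$$

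II. *The weight of the wrong digits.* Let $\mathbf d_t^b$ be the vector whose entry $i$ is $d_t$ of the first column of type $C^{bi}$. Lemma 4, applied to the identity links and to (2.3), gives entrywise
$$25(\mathbf d_t^0+\mathbf d_t^1)\approx_tM_0\mathbf d_{t+1}^0+M_1\mathbf d_{t+1}^1.$$
Put $s_t=\ell(\tau_t)(\mathbf d_t^0+\mathbf d_t^1)$. For $t\geq1$ let $w_t$ be the sum of the entries of $\mathbf d_t^{\,1-j_t}$. The vectors $\mathbf d^b_t$ are nonnegative, so (3.3) yields
$$25s_t\ge s_{t+1}+w_{t+1}-O((t+1)\Delta).$$

The sequence $s_t$ is bounded. Moreover $s_0=\sigma_\theta+O(\Delta)$. Indeed, $E_0$ is equivalent to $(Y,\Lambda X)$, and in the models $Y$ is independent of $X$ given $J$. Multiply the last inequality by $25^{-t-1}$ and sum over $t\ge0$:
$$\sum_{t\ge1}25^{-t}w_t\le\sigma_\theta+O(\Delta).\tag{3.4}$$
The same bound holds for the numbers $w_t'$ obtained by evaluating the columns with $J^2$.

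III. *The bound on $r_0$.* Write $r_t(C),r_t(G),r_t(F)$ for the values at the first columns of these types. Lemma 4, applied to the identity links and to (2.2), gives
$$25\,r_t(G)+r_t(F)\approx_tr_{t+1}(C)+r_{t+1}(G).$$
Drop the nonnegative term $r_t(F)$ and sum as in II:
$$r_0(G)\le\sum_{t\ge1}25^{-t}r_t(C)+O(\Delta).$$

Consider the first column of type $C$. Its evidence, together with $\mathbf J$, determines the evidence of each of its projections, for either copy of $J$. The three projections $X^{1i}$ determine $\pi X$. The three projections $X^{0i}$ together with $\pi X$ determine $X$. Hence
$$r_t(C)\le H(\pi^1X|E_t,\mathbf J)\le w_t\qquad\text{if }j_t=0,$$
$$r_t(C)\le H(X|\pi^2X,E_t,\mathbf J)\le w'_t\qquad\text{if }j_t=1.$$
By (3.4), $r_0(G)\le2\sigma_\theta+O(\Delta)$.

IV. *Transfer to $U$.* Take $X$ and $E_0$ from the first column of type $G$, and put $B=(U-X^\circ,E_0)$. This list is the same in both vectors. In the models $B$ is independent of $U$ given $J$. Given $(J,B)$, the variables $\pi U$ and $\pi X$ are equivalent. By (3.1),
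$$H(\pi^1U|\pi^2U,\mathbf J)\le H(\pi^1X|\pi^2X,B,\mathbf J)+O(\Delta)\le r_0(G)+O(\Delta).\qquad■$$

## 4. A FAMILY OF INFORMATION INEQUALITIES

This section bounds the information about $J$ contained in $Z$. The idea is to describe $Z$ with the help of two fresh copies of $J$ in place of $J$ itself. By Lemma 5 this description is only a little longer. The copies are made as in Zhang and Yeung [16].

**Lemma 6**
For every exact measure over $N$ and every $\theta\in[0,1]$,
$$I(J;Z)\le10\,\sigma_\theta+O(\Delta).$$

Proof:
I. *Three copies.* In the models, each of the lists
$$\Pi_1=(\mathbf X,\mathbf Y,\mathbf Y',V,W,T_1),\qquad\Pi_2=(\mathbf X,\mathbf Y,\mathbf Y',V',W,T_0)$$
is independent of $J$. Take a random vector with distribution $P$. Given this vector, draw two further vectors independently, the $k$-th from the conditional distribution of $P$ given $\Pi_k$. Their variables carry upper indices $1,2$, and those of the original vector carry none.

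By functional rules, vector 1 shares $V,W,T_1,T_2$ with the original, and vector 2 shares $V',W,T_0,T_1$ with it.

Given $\Pi_k$, vector $k$ is independent of the other two, and $I(J;\Pi_k)\le\Delta$. Hence any two of the three vectors, in either order, form a coupled pair. Moreover, the mutual information between $\mathbf J=(J^1,J^2)$ and the original vector is at most $2\Delta$.

Let $\varepsilon=2\sigma_\theta+O(\Delta)$ be the bound of Lemma 5, and put
$$\Psi=(Z,\ \pi^1V,\ \pi^1W,\ \pi^2V').$$

II. *Upper bound on $H(\Psi|\mathbf J)$.* The list $\Psi$ is a function of $(\mathbf J,V,V',W,Z)$. In the models $T_0$ is independent of $(V,V',W,Z)$. So (3.1) gives $H(\Psi|\mathbf J)\le H(\Psi|\mathbf J,T_0)+O(\Delta)$. Given $(\mathbf J,T_0)$, reveal variables in the following order and bound their conditional entropies.

1. The variables $\pi^1V,\pi^1W,\pi^2V'$ cost at most $H(\pi V|J)+H(\pi W|J)+H(\pi V'|J)$.
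2. The variable $\pi^2W$ costs at most $\varepsilon$. Now $\pi^2T_1$ is known, since $(J,T_0,\pi V',\pi W)$ determines $\pi T_1$.
3. The variable $\pi^1T_1$ costs at most $\varepsilon$. Now $\pi^1T_2$ is known, since $(J,\pi T_1,\pi V,\pi W)$ determines $\pi T_2$.
4. The variable $T_2$ costs at most $H(T_2|\pi T_2,J)$. Now $Z$ is known, since $(T_0,T_2)$ determines it.

In the models $T_2-W$ is independent of $T_2$ given $J$. Conditioning on this variable gives $H(T_2|\pi T_2,J)\le H(W|\pi W,J)+\Delta$. Altogether,
$$H(\Psi|\mathbf J)\le H(\pi V|J)+H(\pi V'|J)+H(W|J)+2\varepsilon+O(\Delta).\tag{4.1}$$

III. *Lower bound on $H(\Psi|\mathbf J,J)$.* Apply Lemma 5 three times, to the original vector paired with vector 1 or vector 2. This gives
$$H(\Psi|\mathbf J,J)\ge H(Z,\pi V,\pi W,\pi V'\,|\,J)-3\varepsilon-2\Delta.$$
In the models, $Z$ agrees with $W$ on the coordinates not kept by $\pi$. So $(J,Z,\pi W)$ determines $W$. Also $\pi V$, $\pi V'$ and $W$ are mutually independent given $J$ in the models. Therefore
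$$H(\Psi|\mathbf J,J)\ge H(\pi V|J)+H(\pi V'|J)+H(W|J)-3\varepsilon-O(\Delta).\tag{4.2}$$

IV. Subtracting (4.2) from (4.1) gives $I(J;\Psi|\mathbf J)\le5\varepsilon+O(\Delta)$. Finally,
$$I(J;Z)\le I(J;\Psi,\mathbf J)\le I(J;\Psi|\mathbf J)+2\Delta.\qquad■$$

**Lemma 7**
There is a positive integer $\kappa$ such that every probability measure over $N$ and every real $\theta$ satisfy
$$I(J;Z)\le10\,\sigma_\theta+\kappa\,\Delta.\tag{4.3}$$

Proof: By (3.2), $\sigma_\theta\ge\sigma_{\bar\theta}$, so we may assume $\theta\in[0,1]$. We reduce to the exact case by functional representation [7].

For each functional rule $H(A|D)=0$ form a random table indexed by the possible values of $D$. The entry at the actual value of $D$ is the actual value of $A$. The entry at any other value $d$ is drawn independently from the conditional distribution of $A$ given $D=d$.

The table is independent of $D$, and together with $D$ it determines $A$. It depends on the variables of $N$ only through $AD$. So its mutual information with the variables of $N$ equals $H(A|D)$.

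Let $\omega$ be the list of all these tables, drawn independently given the variables of $N$. Then $I(\omega;N)\le\sum H(A|D)\le\Delta$. Hence the function $g=H(\cdot\,|\omega)$ satisfies $\operatorname{dist}(g,H)\le\Delta$.

Every conditional distribution given $\omega$ is exact. By averaging, the inequality of Lemma 6 holds for $g$. Its coefficients are bounded uniformly in $\theta\in[0,1]$, so replacing $g$ by $H$ costs $O(\Delta)$. ■

Remark. The multiplication in the definition of $Z$ makes its conditional distributions, for all values of $J$, have the same support. An exceptional value of $J$ of probability $\delta$ then contributes an amount of order $\delta$ to $I(J;Z)$, as it does to $\sigma_\theta$. For a linear signal such as $\pi R$, the contribution can be of order $\delta\log(1/\delta)$. This is the difference between finite and infinite capacity per unit cost [15].

## 5. THE GAP RESULT

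On average, (4.3) holds in the models with a large margin, because the variation of $J$ makes $\sigma_\theta$ large for every fixed $\theta$. At a single configuration, however, $\theta$ can be fitted to $J$. The right-hand side then vanishes, while the left-hand side typically does not.

**THEOREM**
There exist a basic set $N$, imsets $a_0,a_1,a_2$ and a constant $c>0$ such that the functions $u_\theta=a_0+\theta a_1+\theta^2a_2$ have the following properties.

(a) The function $u_\theta$ is valid for every real $\theta$.

(b) There are probability measures over $N$, uniform on their supports and with arbitrarily large entropy $h=H(N)$, for which the following holds. At <u>every</u> configuration $x$ of the support,
$$\langle\iota_x,u_\theta\rangle\ge c\log h\ \text{ for some rational }\theta\in[0,1],\qquad\text{and}\qquad\operatorname{dist}(\iota_x,\Gamma_N)\ge c\log h.$$

(c) For almost every sequence $j$ of fair coin tosses, the number $\theta=\vartheta_0(j)$ has the following property. For every sufficiently large $L$ there is a tuple $x$ of strings of length at most $L$ with
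$$\langle K_x,u_\theta\rangle\ge c\log L\qquad\text{and}\qquad\operatorname{dist}(K_x,\Gamma_N)\ge c\log L.$$

Proof: Take $N$ from Def. 4 and define $u_\theta$ by
$$\langle g,u_\theta\rangle=I(J;Z)[g]-10\,\sigma_\theta[g]-\kappa\,\Delta[g].$$
This is a quadratic polynomial in $\theta$ whose coefficients are imsets. Part (a) is Lemma 7.

The norm $\|u_\theta\|$ is bounded for $\theta\in[0,1]$. So by (1.1), the bounds on distances follow from those on scalar products after decreasing $c$.

By Lemma 2, every $x$ in the support of $P_p$ satisfies
$$\langle\iota_x,u_\theta\rangle=I(J;Z)[\iota_x]-10\,n\,(\theta-\vartheta_0(J))^2\log p.\tag{5.1}$$
All spaces have dimension $O(p^225^p)$. So for large $p$ a whole configuration can be written with at most $2^{5p}$ bits.

I. *Proof of (b).* Choose $\theta=\vartheta_0(J)$, which is rational. By (5.1) and Lemma 2(c), for large $p$ the configurations with $\langle\iota_x,u_\theta\rangle\ge m-2$ form a set $\Omega$ of probability at least $\frac12$.

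Put $\gamma=2^{-\operatorname{card}N-2}$. As long as some fibre $\{x;\ x_S=y\}$ meets $\Omega$ in a set of positive probability less than $\gamma P_p^S(y)$, remove this fibre from $\Omega$. No fibre is removed twice, so the total loss is at most $\gamma\,2^{\operatorname{card}N}=\frac14$.

Let $Q$ be $P_p$ conditioned on the remaining set. It is uniform on this set, and there
$$\gamma\le Q^S(x_S)/P_p^S(x_S)\le4\qquad\text{for all }S\subset N.$$
So the information functions for $Q$ and for $P_p$ differ by $O(1)$. For $Q$ we therefore have $\langle\iota_x,u_\theta\rangle\ge p/2-O(1)$ at every configuration of the support, with $\theta=\vartheta_0(J)$. The entropy of $Q$ satisfies $p-2\le h\le2^{5p}$. This proves (b).

II. *Proof of (c).* Draw $j$ at random and put $\theta=\vartheta_0(j)$. For each odd prime $p$, draw $x=x(p)$ from $P_p$ conditioned on $J=(j_1,\dots,j_p)$. Then $x(p)$ has the distribution $P_p$. Write its components as binary strings in a fixed computable way.

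By Assertion 1a), for each $S$ the probability that $K_x(S)<\iota_x(S)-2\log p$ is at most $p^{-2}$. By Lemma 2(c), the probability that $I(J;Z)[\iota_x]<m-2\log p$ is at most $p^{-2}+10p^35^{-p}$. These bounds are summable over $p$. By the Borel–Cantelli lemma and Assertion 1b), almost surely all large $p$ satisfy
$$\operatorname{dist}(K_x,\iota_x)=O(\log p)\qquad\text{and}\qquad I(J;Z)[\iota_x]\ge m-2\log p.$$

The numbers $\theta$ and $\vartheta_0(J)$ share their first $p$ digits. Hence $n(\theta-\vartheta_0(J))^2\le n\cdot25^{-p}\le1$, and (5.1) gives
$$\langle K_x,u_\theta\rangle\ge p/2-O(\log p).$$
By Fubini's theorem, for almost every $j$ such tuples exist for all large primes $p$.

Given $L$, take the largest prime $p$ with $2^{5p}\le L$. By Bertrand's postulate $p\ge\frac1{10}\log L$. This proves (c). ■

By Lemma 1(b) and Assertion 1c), the logarithmic order of the violations in (b) and (c) is the largest possible.

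**Consequence 1**
The quadratic inequality with integer coefficients
$$\langle g,a_1\rangle^2\le4\,\langle g,a_0\rangle\,\langle g,a_2\rangle\tag{5.2}$$
holds for every $g\in\Gamma_N$. There is $c'>0$ with the following property: for every sufficiently large $L$, there is a tuple $x$ of strings of length at most $L$ such that (5.2) fails for all $g$ within distance $c'\log L$ of $K_x$.

Proof: For $g\in\Gamma_N$ the polynomial $\theta\mapsto\langle g,u_\theta\rangle$ is nowhere positive, which gives (5.2).

Now take $x$ from step II above, and let $g$ be within $c'\log L$ of $K_x$ for a small $c'$. The polynomial is then positive at $\vartheta_0(j)$. By (5.1) its leading coefficient is $-10\,n\log p+O(p)<0$. So it has two distinct real roots, and (5.2) fails. ■

Remark. Chan and Grant [5] obtained nonlinear information inequalities in a similar way from the series of Matúš [10].

## CONCLUSIONS

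The passage from entropies to single configurations behaves in three different ways:

- conditional independence constraints pass exactly, as product formulas [13];
- each single linear inequality passes with an error which is bounded in probability (Lemma 1);
- the whole system of inequalities passes with a logarithmic error, and in general with no smaller one.

The last point means that, over a fixed basic set, all the information functions of a measure can be far from $\Gamma_N$, although their mean is entropic. The complexity functions of tuples of strings can likewise be logarithmically far from $\Gamma_N$.

Two limits of the result should be stated. First, the parameter $\theta$ in part (c) is a typical point of a Cantor set. Nothing is claimed about the behaviour of prefix complexity under a single linear inequality with rational coefficients. Second, our basic set has thousands of elements. For $\operatorname{card}N\le3$ the cone $\Gamma_N$ is polyhedral (see [16]), so Lemma 1(a) excludes the gap of part (b). We do not know whether the gap occurs already for four variables.

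## REFERENCES

1. M. Abo Khamis, H.Q. Ngo and D. Suciu, PANDAExpress: a simpler and faster PANDA algorithm, arXiv:2512.10217.
2. N. Alon, I. Newman, A. Shen, G. Tardos and N. Vereshchagin, Partitioning multi-dimensional sets in a small number of "uniform" parts, European Journal of Combinatorics 28 (2007) 134-144.
3. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193-205.
4. E.A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, Geometric and Functional Analysis 19 (2009) 373-405.
5. T. Chan and A. Grant, Non-linear information inequalities, Entropy 10 (2008) 765-775.
6. R. Chen, Universal linear images of entropy and rank cones, arXiv:2612.24922.
7. A. El Gamal and Y.-H. Kim, Network Information Theory, Cambridge University Press, 2011.
8. D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity, Journal of Computer and System Sciences 60 (2000) 442-464.
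9. T. Kaced and A. Romashchenko, Conditional information inequalities for entropic and almost entropic points, IEEE Transactions on Information Theory 59 (2013) 7149-7167.
10. F. Matúš, Infinit many information inequalities, in Proceedings of the IEEE International Symposium on Information Theory 2007, 41-44.
11. A. Romashchenko, A. Shen and M. Zimand, 27 open problems in Kolmogorov complexity, ACM SIGACT News 52(4) (2021) 31-54.
12. A. Shen, V.A. Uspensky and N. Vereshchagin, Kolmogorov Complexity and Algorithmic Randomness, American Mathematical Society, 2017.
13. M. Studený, Description of conditional independence structures by means of imsets: a connection with product formula validity, in Uncertainty in Intelligent Systems, Elsevier, 1993.
14. M. Studený, Probabilistic Conditional Independence Structures, Springer, London, 2005.
15. S. Verdú, On channel capacity per unit cost, IEEE Transactions on Information Theory 36 (1990) 1019-1030.
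16. Z. Zhang and R.W. Yeung, On characterization of entropy function via information inequalities, IEEE Transactions on Information Theory 44 (1998) 1440-1452.
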